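# Exact distribution-free tests for three-arm trials in the 'gold standard' design: a Lehmann–Stein theorem with nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a three-arm trial with active and placebo control, non-inferiority is usually formulated as retention of a fraction of the reference effect. The groups are not exchangeable under this hypothesis, so the studentized permutation test is only known to attain its level asymptotically. We determine which tests reject with probability exactly $\alpha$ on the null boundary when the distribution of the patient-level errors is unknown. The main theorem covers count, ordinal, censored and rounded endpoints generated by a latent location model, and all linear and many curved hypotheses. Put two patients in the same stratum if the hypothesis fixes the difference of their linear predictors. Then a test is exact if and only if it stays exact when the strata have unrelated error distributions. For these endpoints, every exact test, every unbiased test and every randomization test of the retention of effect therefore has power $\alpha$, at all sample sizes. For fully observed continuous endpoints informative exact tests exist, and we give a formula for all of them. Even then, in an infinite family of three-arm designs, no exact confidence bound is continuous, equivariant and independent of the order of the patients.

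## 1. Introduction

A trial in the 'gold standard' design assigns patients to an experimental treatment (E), a reference treatment (R) and placebo (P). Let $\mu_E,\mu_R,\mu_P$ be the group means, with small values favourable, and let $\Delta>0$ be a margin. The testing problem is
$$
H_0:\theta\ge 0\quad\text{vs.}\quad H_1:\theta<0,\qquad \theta=\mu_E-\Delta\mu_R-(1-\Delta)\mu_P. \tag{1}
$$
For $\Delta<1$ this is the retention of effect hypothesis, and $\Delta\ge1$ gives superiority.

Parametric tests of (1) exist for normal [1], binary [2], censored exponential [3] and negative binomial [4] endpoints. To avoid such assumptions, Mütze *et al.* [5] proposed a studentized permutation test, in the line of Janssen [6], Chung and Romano [7] and Pauly *et al.* [8]. They proved its asymptotic validity and found it liberal in some small trials with overdispersed counts. Permutation tests are exact for exchangeable data, but that property does not help here. An effective reference treatment makes the groups differ, and the size of its effect is a nuisance parameter. This raises the question whether some other procedure could restore exactness. Throughout, *exact* means similar: the rejection probability equals $\alpha$ on the whole null boundary.

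Without nuisance parameters the answer is classical. Scheffé [9] and Lehmann and Stein [10] showed that the exact distribution-free tests are precisely the permutation tests. With nuisance parameters, Lei and Bickel [11] constructed exact tests for linear models with fully observed responses, and conservative tests were given by Guan [12] and Wen *et al.* [13].

The known negative results concern other settings. Bahadur and Savage [14] treat means of unrestricted distributions, and Linnik [15] treats regular tests in parametric families. Dutz and Zhang [16] characterize the hypotheses that admit a test based on group invariance, with applications to one-sample problems. We know of no description of all exact tests in the presence of both nuisance shifts and an unknown error distribution. Nor do we know of a result deciding whether constructions like that of [11] extend to count or censored endpoints. The aim of this article is to settle both points.

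Section 2 recalls a trial in multiple sclerosis. Section 3 introduces the model and characterizes the exact tests. Section 4 draws the consequences for continuous and for count data, and Section 5 discusses the findings. The theorems are proved in the appendix.

## 2. A clinical trial example

Kappos *et al.* [17] compared ocrelizumab with interferon beta-1a and placebo in relapsing-remitting multiple sclerosis. The endpoint was a count of gadolinium-enhancing lesions. Among the 54 placebo patients it had mean 5.5 and standard deviation 12.5. As pointed out in [5], a negative binomial distribution with these moments predicts 28 patients without lesions, whereas 19 were observed.

The negative binomial model arises when each patient has an unobserved gamma distributed frailty that multiplies a Poisson rate. A natural response to the poor fit is to leave the frailty distribution unspecified. For the hypothesis that two treatments are equal, this costs nothing, since the ordinary permutation test is exact for every frailty distribution. We show below that for the retention of effect it rules out every informative exact test.

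## 3. Statistical model and the characterization of exact tests

The design is fixed, and $0<\alpha<1$. Patient $i=1,\dots,n$ has a linear predictor $\eta_i$ and a latent response
$$
Y_i=\eta_i+\varepsilon_i ,
$$
where the errors are independent with a common unknown distribution $G$. Given $Y$, the recorded outcomes $X_i$ are independent with distributions $Q_i(Y_i,\cdot)$, for given Markov kernels $Q_i$. A test is a measurable function $\varphi(X)$ with values in $[0,1]$, so randomization is allowed. We put
$$
\psi(y)=\mathbb E[\varphi(X)\mid Y=y]-\alpha .
$$

Let $\mathcal G$ be the class of distributions with a bounded density and compact support. The null boundary is a set $M\subset\mathbb R^n$. A test is *exact on $M$* if $\mathbb E_{\eta,G}[\varphi]=\alpha$ for all $\eta\in M$ and $G\in\mathcal G$.

Patients $i$ and $j$ belong to the same *stratum* if $\eta_i-\eta_j$ is constant on $M$. Permutations act on vectors by rearranging the coordinates, and $\Pi\subset S_n$ is the group of permutations within strata. We fix a point $\eta^0\in M$ and impose two conditions.

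1. **Nuisance arc.** $M$ contains a real-analytic arc $\eta(t)$, with $t$ in an open interval, along which $\eta_i-\eta_j$ is non-constant whenever $i$ and $j$ are in different strata. For each $i$, either $\eta_i(t)$ or $\exp\eta_i(t)$ is an algebraic function of $t$.

2. **Blind spot.** There is a $\delta>0$ such that for each stratum $B$ some real sequence $(z_m)$ satisfies
$$
\max_{i\in B}\ \sup_{|u|\le\delta}\big\|Q_i(\eta^0_i+z_m+u,\cdot)-Q_i(\eta^0_i+z_m,\cdot)\big\|_{TV}\longrightarrow0 .
$$

Every linear hypothesis satisfies Condition 1, because a generic line in an affine subspace separates the strata. Condition 2 says that somewhere on the latent scale, possibly at infinity, the outcome stops responding to $Y_i$. It holds in the following cases.

* *Counts, binary and ordinal outcomes.* Suppose $X_i\in\{0,1,2,\dots\}$ is stochastically increasing in $Y_i$. As $y\to-\infty$, the distribution function of $Q_i(y,\cdot)$ increases to a proper limit, and Scheffé's lemma gives convergence in total variation. Take $z_m=-m$.
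* *Censored outcomes.* Suppose the event time $e^{Y_i}$ is right-censored at an independent finite time. Then $Q_i(y,\cdot)$ converges in total variation as $y\to\infty$. A lower detection limit is analogous.
* *Rounded outcomes.* Suppose $Y_i$ is rounded to a grid. Finitely many shifted grids leave an interval free of cell boundaries, so a constant sequence $(z_m)$ will do.

**Theorem 1.** *Under Conditions 1 and 2 the following statements are equivalent.*

*(a) The test $\varphi$ is exact on $M$.*

*(b) $\sum_{\pi\in\Pi}\psi(\eta^0+\pi e)=0$ for almost every $e\in\mathbb R^n$.*

*(c) $\mathbb E[\varphi]=\alpha$ whenever $\eta-\eta^0$ is constant on each stratum and the errors are independent, with an absolutely continuous distribution that may differ from stratum to stratum.*

Statement (b) is the Lehmann–Stein condition with $\Pi$ in place of $S_n$. Statement (c) says that an exact test can use neither the common error distribution of different strata nor any relation that the hypothesis imposes between them. No invariance, monotonicity or smoothness of the test is assumed.

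When the latent response itself is recorded, there is no blind spot and the class of exact tests is much larger.

**Theorem 2.** *Let $X=Y$ and let $V$ be a linear subspace of $\mathbb R^n$. A test is exact on $V$ if and only if*
$$
\varphi(x)=\alpha+\sum_{\tau\in S_n}\{g_\tau(x)-g_\tau(\tau x)\}\quad\text{almost everywhere}, \tag{2}
$$
*where each $g_\tau\in L^\infty(\mathbb R^n)$ is invariant under translation by $v-\tau v$ for all $v\in V$. If $\eta^*\notin V+\mathbb R\mathbf 1$, some exact test has power greater than $\alpha$ at $\eta^*$ for every $G$.*

Each term of (2) compares the data with one permuted copy, through a statistic that cannot see the resulting change in the nuisance shift. This is the mechanism of Lei and Bickel [11], and the last assertion is a simple variant of their construction. The new part is that no other mechanism exists.

## 4. Consequences for three-arm trials

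Let $\eta_i\in\{\eta_E,\eta_R,\eta_P\}$ according to the arm, and let $\Delta\ne1$. We consider the two null boundaries
$$
\eta_E=\Delta\eta_R+(1-\Delta)\eta_P, \tag{3}
$$
$$
e^{\eta_E}=\Delta e^{\eta_R}+(1-\Delta)e^{\eta_P}. \tag{4}
$$
They contain the arcs $(\Delta t,\,t,\,0)$ and $(\log(\Delta t+1-\Delta),\,\log t,\,0)$, respectively. All three pairwise differences vary along either arc. Condition 1 therefore holds, and the strata are the three arms.

**Corollary 1.** *Assume Condition 2 and consider (3) or (4). Suppose a test has one of the following properties.*

*(i) It is exact.*

*(ii) It is unbiased at level $\alpha$ for the one-sided problem, for all $G\in\mathcal G$.*

*(iii) For some distribution $G_0$ and some $s_0\in(0,1)$, it has rejection probability $\alpha$ along an open piece of the arc under all error distributions $(1-s)G_0+sG$ with $G\in\mathcal G$ and $0<s<s_0$.*

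*(iv) It is a level-$\alpha$ randomization test. That is, it ranks a statistic of $X$, with ties broken at random, among its values on copies that are generated from $X$ and are exchangeable with $X$ on the null boundary.*

*Then its rejection probability is $\alpha$ for all $(\eta_E,\eta_R,\eta_P)$ and all absolutely continuous error distributions.*

Case (i) is Theorem 1(c). In case (ii) the rejection probability is continuous in $\eta$, because $G$ has a density, so the test is exact. In case (iii) it is a polynomial in $s$ and hence equals $\alpha$ at $s=1$ too. Theorem 1 then applies with $M$ the piece of arc. In case (iv) the rank is uniformly distributed, so the test is exact.

### 4.1 Continuous data

Suppose $X_i=\chi(Y_i)$ for a known non-decreasing function $\chi$. If $\chi$ is strictly increasing, Theorem 2 applies. Otherwise $\chi$ is constant on an interval and Corollary 1 applies. Thus *an informative exact test of (3) exists if and only if $\chi$ is strictly increasing*. A single interval of tied values, however short or remote, removes all of them.

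Now let $X=Y$, and put $c=(c_E,c_R,c_P)=(1,-\Delta,\Delta-1)$ and $\theta=c_E\eta_E+c_R\eta_R+c_P\eta_P$. The statistic
$$
\Delta(X_{E,1}-X_{R,1})+(1-\Delta)(X_{E,2}-X_{P,1})
$$
is symmetric about $\theta$. Sign changes applied to disjoint blocks of four patients therefore give an exact test. However, the result depends on how the blocks are formed. The next theorem shows that some such arbitrariness can be unavoidable.

Call $L:\mathbb R^n\to\mathbb R$ a *regular confidence bound* if it has three properties. It is continuous. It is invariant under permutations within arms. It increases by $c_kd$ when $d$ is added to all observations of arm $k$. The Wald-type bounds are regular. For two arms, the order statistics of the pairwise differences are regular and exact at all sample sizes [18].

**Theorem 3.** *Let $\Delta\notin\{\tfrac12,1,2\}$, let $n_E$ and $n_R$ be powers of two, and let $1\le n_P\le\min(n_E,n_R)$. Then there is no regular confidence bound for which $\mathbb P(L(X)<\theta)$ is the same for all $G\in\mathcal G$.*

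Hence no regular method is exact in all three-arm designs, or even in all balanced ones. Some restriction on the design or the margin is needed. For $\Delta=\frac12$ and allocation 2:1:1, the contrast of the sample means is exact at level $\frac12$.

### 4.2 Count data

Let $X_i$ be Poisson with mean $e^{Y_i}$, so that $e^{\varepsilon_i}$ is the frailty of Section 2. The group means are $\mu_k=e^{\eta_k}\mathbb E[e^{\varepsilon}]$. Equation (4) is then the boundary of (1), and (3) is retention on the logarithmic scale. In this model Theorem 1 becomes fully explicit.

**Corollary 2.** *Consider the mixed Poisson model with any $M$ satisfying Condition 1.*

*(a) An exact test with rejection probability different from $\alpha$ at $\eta^*$ exists if and only if $\eta^*-\eta^0$ is non-constant on some stratum.*

*(b) If $\eta^0$ is constant on each stratum, then $\varphi$ is exact if and only if*
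$$
\frac1{|\Pi|}\sum_{\pi\in\Pi}\varphi(\pi x)=\alpha\qquad\text{for all }x\in\{0,1,2,\dots\}^n. \tag{5}
$$

Necessity in (a) is Theorem 1(c). For sufficiency, take $i,j$ in one stratum with $\eta_i^*-\eta_j^*\neq\eta_i^0-\eta_j^0$, labelled so that $\rho=\exp(\eta^0_i-\eta_j^0)\le1$. Put $\gamma=\min(\alpha,1-\alpha)$ and
$$
\varphi=\alpha+\gamma\big(\mathbf 1\{X_i=0\}-(1-\rho)^{X_j}\big),\qquad 0^0=1 .
$$
Its expectation is $\alpha+\gamma\{\Lambda(e^{\eta_i})-\Lambda(\rho e^{\eta_j})\}$, where $\Lambda$ is the strictly decreasing Laplace transform of the frailty. This equals $\alpha$ on $M$ but not at $\eta^*$.

For (b), Theorem 1(b) and the continuity of $\psi$ say that the left side of (5) has mean $\alpha$ for every vector of Poisson rates. Completeness of the Poisson family gives the claim.

For $\Delta\ne1$, equation (5) says that *the only exact test that ignores the order of the patients within arms is a coin toss*. By Corollary 1(iii), this remains true when the frailty is confined to an arbitrarily small contamination neighbourhood of a gamma distribution. For $\Delta=1$, the exact tests are the permutation tests that exchange labels between E and R only.

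The conclusion depends on the source of the overdispersion. Feller [19] distinguished heterogeneity between patients from true contagion, in which events occur in clusters. In the simplest contagion model the generating function in arm $k$ is $\exp\{\mu_k\Psi(s)\}$, with a common unknown $\Psi$. This class contains the Poisson and negative binomial scenarios simulated in [5], where the variance is a fixed multiple of the mean.

Let $\Delta=p/q<1$ with integers $p,q$. On the null boundary of the contagion model, the total of $q$ experimental patients has the same distribution as the total of $p$ reference and $q-p$ placebo patients. The two-sample permutation test applied to such totals is therefore exact. Of these two distribution-free extensions of the negative binomial law, contagion admits exact inference and frailty does not.

## 5. Discussion

We have described all exact tests in latent location models with an unknown error distribution, both for endpoints with a blind spot and, under linear hypotheses, for fully observed responses. With count, censored or rounded data, a nuisance shift can be removed exactly only by stratification. The asymptotic justification in [5] is thus no defect of that particular test. No other statistic, group of transformations or resampling scheme can make an informative test of the retention of effect exact in these models.

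Theorem 1 is not specific to three arms. In a two-way layout, the hypothesis of no interaction makes each cell a stratum, so for these endpoints there is no informative exact test of interaction. Adjustment for covariates was named as future work in [5]. If a covariate with distinct values enters the predictor with an unknown coefficient, each patient forms a stratum, and no informative test is exact conditionally on the design. Tests of a sharp null hypothesis that draw their validity from the random allocation are not affected.

The results concern equality of the rejection probability, and they do not exclude conservative tests. In the mixed Poisson model, for example, binomial thinning makes the arms exchangeable for each candidate value of the rate ratios. The resulting p-values can be maximized over the null hypothesis, as in [20]. Corollary 1 shows that any such test, if informative, has power below $\alpha$ at some alternatives, but it does not quantify the deficit. We also leave open whether Theorem 3 holds for general group sizes.

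## Appendix A. Two lemmas

The first lemma is due to Scheffé [9] and Lehmann and Stein [10].

**Lemma A.1.** *Let $f$ be bounded and measurable on $\mathbb R^n$. Then $\int f\,dG^n=0$ for all $G\in\mathcal G$ if and only if $\sum_{\pi\in S_n}f(\pi e)=0$ almost everywhere.*

*Proof.* Sufficiency follows from the symmetry of $G^n$. For necessity, take $G=\sum_{j=1}^n p_jG_j$ with $G_j$ uniform on a bounded interval. The integral is a homogeneous polynomial in $p$ that vanishes on the simplex, hence identically. Its coefficient of $p_1\cdots p_n$ is $\int\sum_\pi f(\pi e)\,dG_1(e_1)\cdots dG_n(e_n)$. So the sum integrates to zero over every box. ∎

The second lemma uses a standard argument of differential algebra; compare Ax [21].

**Lemma A.2.** *Let $v_1,\dots,v_K$ be real-analytic on an open interval, with $v_k$ or $e^{v_k}$ algebraic for each $k$. Let $\ell_1,\dots,\ell_N$ be real linear combinations of the $v_k$ whose pairwise differences are non-constant. Then $e^{\mathrm i\ell_1},\dots,e^{\mathrm i\ell_N}$ are linearly independent over $\mathbb C$.*

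*Proof.* Let $\mathcal K$ be the field generated over $\mathbb C(t)$ by the algebraic functions in the hypothesis. It is the function field of a compact Riemann surface and is closed under differentiation. Each $\ell_j'$ belongs to $\mathcal K$. Each $d\ell_j$ has real residues, being a real combination of forms $du$ and $du/u$ with $u\in\mathcal K$.

Suppose there is a non-trivial linear relation over $\mathcal K$, and take one with the fewest terms. After renumbering and dividing by the first term it reads
$$
1+\sum_{j=2}^J r_je^{\mathrm i(\ell_j-\ell_1)}=0,\qquad J\ge2,\quad 0\ne r_j\in\mathcal K .
$$
Its derivative is a shorter relation and so has zero coefficients. In particular $dr_2/r_2=-\mathrm i\,d(\ell_2-\ell_1)$. The residues on the left are integers and those on the right are purely imaginary, so all of them vanish. Thus $r_2$ has no zeros or poles and is constant. Then $\ell_2-\ell_1$ is constant, a contradiction. ∎

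## Appendix B. Proof of Theorem 1

Put $f(e)=\sum_{\pi\in\Pi}\psi(\eta^0+\pi e)$. This function is bounded and $\Pi$-invariant.

In the situation of (c), the vector $e=\eta-\eta^0+\varepsilon$ has a $\Pi$-invariant density. Hence $\mathbb E[\varphi]-\alpha=\mathbb E[f(e)]/|\Pi|$, and (b) implies (c). For $\eta\in M$ the difference $\eta-\eta^0$ is constant on strata, so (c) implies (a). We now assume (a) and prove in five steps that $f=0$ almost everywhere.

**1. A functional equation.** Let $v_B(t)$ be the common value of $\eta_i(t)-\eta_i^0$ on the stratum $B$. For each $t$, Lemma A.1 gives $\sum_{\sigma\in S_n}\psi(\eta(t)+\sigma e)=0$ almost everywhere. Since $\eta(t)-\eta^0$ is $\Pi$-invariant, it follows that $\sum_{\sigma\in S_n}f(\eta(t)-\eta^0+\sigma e)=0$.

An *assignment* is a map $a$ from $\{1,\dots,n\}$ to the set of strata that takes each value $B$ exactly $|B|$ times. Let $f_a(e)$ be the value of $f$ when, for each $B$, the coordinates $e_j$ with $a(j)=B$ are inserted into the positions belonging to $B$. The order of insertion is immaterial by $\Pi$-invariance. Each assignment arises from $|\Pi|$ permutations. With $v_a=(v_{a(1)},\dots,v_{a(n)})$ we obtain
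$$
\sum_a f_a(e+v_a(t))=0 . \tag{B.1}
$$

**2. Smoothing.** Let $k$ be a $C^\infty$ probability density supported in $[-\delta,\delta]$, and let $F=f*k^{\otimes n}$. Then $F$ is $\Pi$-invariant, has bounded derivatives of all orders, and satisfies (B.1) for all $e$ and $t$. It suffices to show that $F=0$ for every such $k$, since $k$ can be taken to be an approximate identity.

Let $i\in B$, and let $(z_m)$ be the sequence of Condition 2 for $B$. Moving $e_i$ from $z_m$ to $z_m+u$ with $|u|\le\delta$ changes $f$ by at most some $\omega_m\to0$, uniformly in the other coordinates. Every derivative of $k$ of positive order has integral zero. So for each multi-index $\beta$ with $\beta_i\ge1$,
$$
\sup_{e:\,e_i=z_m}|\partial^\beta F(e)|\le\omega_m\prod_{j=1}^n\|k^{(\beta_j)}\|_1\longrightarrow0 . \tag{B.2}
$$

**3. The interaction of highest order.** If $F$ is constant, then (B.1) gives $F=0$. Suppose therefore that $F$ is not constant. Write $\partial_S=\prod_{i\in S}\partial_i$, and let $r\ge1$ be the largest size of a set $S$ with $\partial_SF\not\equiv0$. For $|S|=r$, maximality implies that $\partial_SF$ depends only on the coordinates in $S$.

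Consequently $\partial_1\cdots\partial_rF_a$ is a function of $(e_1,\dots,e_r)$ alone. It depends on $a$ only through $b=(a(1),\dots,a(r))$, because two assignments with the same $b$ can insert $e_1,\dots,e_r$ into the same positions. Call this function $h_b$. At least one $h_b$ is not identically zero. Applying $\partial_1\cdots\partial_r$ to (B.1) gives
$$
\sum_bN_b\,h_b(u+v_b(t))=0,\qquad u\in\mathbb R^r . \tag{B.3}
$$
Here $v_b=(v_{b_1},\dots,v_{b_r})$, and $N_b\ge1$ is the number of assignments that extend $b$.

**4. A differential equation for each $h_b$.** By Condition 1 and analyticity, there is a $t_0$ at which the derivatives $v_B'(t_0)$ are distinct. The vectors $d_b=v_b'(t_0)$ are then distinct. Define
$$
P(\xi)=\prod_{b\ne b'}\xi\cdot(d_b-d_{b'}),\qquad\xi\in\mathbb R^r .
$$

Suppose $P(\xi_0)\ne0$. The functions $t\mapsto\xi_0\cdot v_b(t)$ then have non-constant differences. By Lemma A.2 there are points $t_l$ for which the square matrix $(e^{\mathrm i\xi\cdot v_b(t_l)})_{l,b}$ is invertible at $\xi_0$. It has a smooth inverse near $\xi_0$. The Fourier transform of (B.3), in the sense of tempered distributions, is
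$$
\sum_bN_b\,e^{\mathrm i\xi\cdot v_b(t_l)}\,\hat h_b=0 .
$$
Multiplying by the inverse matrix shows that every $\hat h_b$ vanishes near $\xi_0$. Hence $\hat h_b$ is supported in $\{P=0\}$.

A tempered distribution has some finite order $q$. A distribution of order $q$ annihilates each test function whose derivatives of order at most $q$ vanish on its support [22, Theorem 2.3.3, applied after a cutoff]. Thus $P^{q+1}\hat h_b=0$. In other words, $h_b$ is annihilated by a finite product of directional derivatives $w\cdot\nabla$ with $w\ne0$.

**5. Use of the blind spot.** Fix $b$. Call a smooth function $h$ on $\mathbb R^r$ *negligible* if, for each $j\le r$, the function and each of its derivatives tend to zero uniformly on the hyperplanes $\{u_j=z_m\}$. Here $(z_m)$ is the sequence belonging to the stratum $b_j$. By (B.2), $h_b$ is negligible. Directional derivatives of negligible functions are negligible.

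Let $h$ be negligible with $w\cdot\nabla h=0$, and choose $j$ with $w_j\ne0$. The line through any point $u$ in direction $w$ meets every hyperplane $\{u_j=z_m\}$, and $h$ is constant on this line. Therefore
$$
|h(u)|\le\sup_{u':\,u'_j=z_m}|h(u')|\longrightarrow0 .
$$
So $w\cdot\nabla$ is injective on negligible functions. Removing the factors of Step 4 one at a time gives $h_b=0$ for every $b$. This contradicts Step 3 and completes the proof. ∎

## Appendix C. Proof of Theorem 2

We combine the elimination by differences known from the Darmois–Skitovich theorem [23] with an averaging device used for periodic decompositions [24]. Write $T_uf=f(\cdot+u)$ and $D_u=T_u-I$. All identities are in $L^\infty(\mathbb R^n)$.

**Lemma C.1.** *Let $A_1,\dots,A_N:V\to\mathbb R^n$ be linear and put $U_{jl}=(A_j-A_l)V$. Suppose $f_1,\dots,f_N\in L^\infty$ satisfy*
$$
\sum_jT_{A_jv}f_j=0\qquad\text{for all }v\in V. \tag{C.1}
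$$
*Then $f_j=\sum_lg_{jl}$ for functions $g_{jl}=-g_{lj}\in L^\infty$ such that $g_{jl}$ is invariant under translations in $U_{jl}$.*

*Proof.* We use induction on $N$. For $N=1$ we have $f_1=0$.

Let $N\ge2$, and fix $l$ and $v'\in V$. Apply $T_{-A_lv'}$ to (C.1) at $v+v'$ and subtract (C.1) at $v$. This shows that the family $(D_{(A_j-A_l)v'}f_j)_j$ also solves (C.1), and its $l$-th member is zero. Repeating the step for every $l\ne j$ leaves only the $j$-th member, which must then vanish. Enumerate the spaces $U_{jl}$ with $j<l$ as $U_1,\dots,U_p$. We have shown that
$$
D_{u_1}\cdots D_{u_p}f_j=0\qquad\text{for all }j\text{ and all }u_s\in U_s. \tag{C.2}
$$

Fix a free ultrafilter on $\mathbb N$. Let $m_sf$ be the weak\* limit, along this ultrafilter, of the averages of $T_uf$ over the balls in $U_s$ with centre $0$ and radius $1,2,\dots$. The operator $m_s$ is linear and commutes with translations. Its values are $U_s$-invariant, and it fixes every $U_s$-invariant function.

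Put $f_j^{(0)}=f_j$ and define
$$
h_j^{(s)}=m_sf_j^{(s-1)},\qquad f_j^{(s)}=f_j^{(s-1)}-h_j^{(s)} .
$$
All these families solve (C.1). Suppose that $f_j^{(s-1)}$ is annihilated by all products $D_{u_s}\cdots D_{u_p}$. Then $D_{u_{s+1}}\cdots D_{u_p}f_j^{(s-1)}$ is $U_s$-invariant and hence fixed by $m_s$. It follows that $D_{u_{s+1}}\cdots D_{u_p}f_j^{(s)}=0$. Starting from (C.2) we reach $f_j^{(p)}=0$, so $f_j=\sum_sh_j^{(s)}$.

It remains to decompose one family $h=h^{(s)}$, say with $U_s=U_{12}$. Since $T_{A_1v}h_1=T_{A_2v}h_1$, the family $(h_1+h_2,h_3,\dots,h_N)$ solves (C.1) with the maps $A_2,\dots,A_N$. Decompose it by the induction hypothesis. Then add $g_{12}=-g_{21}=h_1$, and set $g_{1l}=g_{l1}=0$ for $l\ne2$. ∎

*Necessity of (2).* Let $\varphi$ be exact. By Lemma A.1, the functions $f_\pi(e)=\varphi(\pi e)-\alpha$ solve (C.1) with $A_\pi v=\pi^{-1}v$. Lemma C.1 gives $\varphi(x)-\alpha=\sum_\sigma g_{\pi\sigma}(\pi^{-1}x)$ for every $\pi$. Averaging over $\pi$ and using antisymmetry, we get
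$$
\varphi(x)-\alpha=\frac1{2\,n!}\sum_{\pi,\sigma}\big\{g_{\pi\sigma}(\pi^{-1}x)-g_{\pi\sigma}(\sigma^{-1}x)\big\}.
$$
With $g(x)=g_{\pi\sigma}(\pi^{-1}x)$ and $\tau=\pi\sigma^{-1}$, the term in braces is $g(x)-g(\tau x)$. The function $g$ is invariant under translation by $\pi(\pi^{-1}-\sigma^{-1})v=v-\tau v$. Collecting the terms with the same $\tau$ gives (2).

*Sufficiency.* For $v\in V$, exchangeability of the errors and invariance of $g_\tau$ give
$$
\mathbb E\,g_\tau(\tau v+\tau\varepsilon)=\mathbb E\,g_\tau(\tau v+\varepsilon)=\mathbb E\,g_\tau(v+\varepsilon).
$$

*Existence.* Choose $w\perp V+\mathbb R\mathbf 1$ with $w\cdot\eta^*>0$, and let $\tau$ be a cycle of length $n$. The range of $(I-\tau)^{\top}$ is $\mathbf 1^\perp$, so $w=(I-\tau)^{\top}\xi$ for some $\xi$. Use the single term $g_\tau(x)=\min(\alpha,1-\alpha)\,\Phi(\xi\cdot x)$ in (2), where $\Phi$ is the standard normal distribution function. It has the required invariance because $\xi\cdot(v-\tau v)=w\cdot v=0$. At $\eta^*$, the variable $\xi\cdot X$ is distributed as $\xi\cdot\tau X+w\cdot\eta^*$, so the power exceeds $\alpha$. ∎

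## Appendix D. Proof of Theorem 3

The proof is a parity argument, similar in spirit to one used for impartial selection [25]. The assumption on $\Delta$ means that $|c_E|,|c_R|,|c_P|$ are non-zero and distinct.

Suppose $L$ is regular and $\mathbb P(L(X)<\theta)=\mathbb P(L(\varepsilon)<0)$ does not depend on $G$. Consider the assignments $a$ of $\{1,\dots,n\}$ to arms of sizes $n_E,n_R,n_P$. Let $L_a(e)$ be the value of $L$ when the coordinates of $e$ are grouped according to $a$. By Lemma A.1, $\sum_a\mathbf 1\{L_a(e)<0\}$ equals a fixed integer $N_0$ almost everywhere.

For a partition $\mathcal P$ of $\{1,\dots,n\}$ into cells, let $W_{\mathcal P}$ be the space of vectors that are constant on cells. Let $\mathcal A_{\mathcal P}$ be the set of assignments that split no cell, and put $N_{\mathcal P}=\sum_{a\in\mathcal A_{\mathcal P}}\mathbf 1\{L_a<0\}$. Call $\mathcal P$ *good* if $N_{\mathcal P}\equiv N_0\pmod 2$ almost everywhere on $W_{\mathcal P}$. The partition into singletons is good.

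**1. Merging two cells of equal size preserves goodness.** Let $\mathcal P$ be good, and let $\mathcal P'$ arise by merging such cells $C$ and $C'$. For each $a\in\mathcal A_{\mathcal P}$, some arm $k$ contains neither $C$ nor $C'$. This is where the third arm is needed. The indicator vector of that arm lies in $W_{\mathcal P'}$, and $L_a$ changes at the rate $c_k\ne0$ in its direction. Hence $\{L_a=0\}$ is a null set in $W_{\mathcal P'}$.

Take $e\in W_{\mathcal P'}$ outside these finitely many null sets. By continuity, $N_{\mathcal P}$ is constant on a neighbourhood of $e$ in $W_{\mathcal P}$. Therefore $N_{\mathcal P}(e)\equiv N_0\pmod 2$.

The assignments in $\mathcal A_{\mathcal P}$ that send $C$ and $C'$ to different arms are paired by exchanging the two cells. Both members of a pair give the same value of $L_a(e)$. So $N_{\mathcal P'}(e)\equiv N_{\mathcal P}(e)\pmod2$, and $\mathcal P'$ is good.

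**2. A partition that cannot be good.** Repeated merging yields a good partition with a cell $C_1$ of size $n_E$, a cell $C_2$ of size $n_R$, and further cells whose sizes are the terms of the binary expansion of $n_P$.

Every assignment in $\mathcal A_{\mathcal P}$ maps $C_1$ and $C_2$ onto two whole arms. If $n_P=\min(n_E,n_R)$, this holds because there are only three cells. Otherwise neither $C_1$ nor $C_2$ fits into the placebo arm, so they fill the other two. In particular, $a$ is determined by the pair $(a(C_1),a(C_2))$.

By Fubini's theorem we can fix the values on the remaining cells so that the congruence holds for almost all values $(y_1,y_2)$ on $C_1$ and $C_2$. By equivariance,
$$
L_a=c_{a(C_1)}\,y_1+c_{a(C_2)}\,y_2+\text{const}_a .
$$
The linear parts belonging to different assignments are not proportional. Indeed, since $c_E+c_R+c_P=0$, proportionality would extend to the third coefficient. The factor would then have modulus one, and the distinctness of the $|c_k|$ would force the assignments to agree.

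The lines $\{L_a=0\}$ are therefore distinct, and there is at least one of them. Crossing one at a point that lies on no other changes $N_{\mathcal P}$ by exactly one. This contradicts goodness. ∎
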